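# The consistent Lasry-Lions regularization in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Let X be a Hilbert space and $c>0$. On the continuous functions $f$ such that $|f|-\frac c2\|\cdot\|^2$ is bounded above, there is exactly one family $(R_t)_{0<t<1/c}$ of order preserving retractions onto the functions with $1/t$-Lipschitz gradient such that $R_tR_s=R_t$ for $s\le t$. On bounded uniformly continuous functions, "order preserving" may be replaced by "nonexpansive", and $R_t$ is a limit of alternating Lasry-Lions steps. In the latter setting, all limits of compositions of Moreau-Yosida regularizations are classified. The $R_t$ and the identity are the only odd ones.

*Key words:* Hilbert spaces, Lasry-Lions regularization, Moreau-Yosida approximation, retraction, comparison principle.

RÉSUMÉ. — Soient X un espace de Hilbert et $c>0$. Sur les fonctions continues $f$ telles que $|f|-\frac c2\|\cdot\|^2$ soit majorée, il existe une seule famille $(R_t)_{0<t<1/c}$ de rétractions croissantes sur les fonctions à gradient $1/t$-lipschitzien vérifiant $R_tR_s=R_t$ pour $s\le t$. Dans le cas borné et uniformément continu, on classifie les limites de composées de régularisations de Moreau-Yosida.

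*Classification A.M.S.:* 41 A 65, 49 J 52, 47 H 09.

## 1. PRELIMINARIES

The method of J.-M. Lasry and P.-L. Lions [8] smooths a function on a Hilbert space by an inf-convolution followed by a sup-convolution. H. Attouch and D. Azé [1] showed that it applies to every proper quadratically minorized function and yields $C^{1,1}$ approximations from below. The reverse order yields approximations from above of quadratically majorized functions. The method thus involves a choice of the side which is treated first. P. Bernard [2] introduced a variant with three convolutions, which leaves sufficiently smooth functions unchanged. This variant still differs from its mirror image, and its output changes if the function has already been smoothed at a finer scale (Remark 3.4).

We ask whether the method can be made consistent from one scale to another, and how much choice then remains. Let $K_t$ be the set of differentiable functions with $1/t$-Lipschitz gradient. We look for maps $R_t$ of a class of functions into itself such that

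(R1) $R_tf\in K_t$ for all $f$, and $R_tf=f$ if $f\in K_t$;

(R2) $f\le g$ implies $R_tf\le R_tg$;

(R3) $R_tR_s=R_t$ for $s\le t$.

Our main result (Theorem 4.3) is that these conditions have *one and only one* solution on the continuous functions with $|f|-\frac c2\|\cdot\|^2$ bounded above, for $0<t<1/c$. No invariance is assumed: $R_t$ is forced to be odd and to commute with isometries. On bounded uniformly continuous functions the same holds for all $t>0$, even if (R2) is replaced by nonexpansiveness (Theorem 3.3). In that setting $R_t$ is obtained by alternating the two sides with slowly increasing parameters (Theorem 3.1), and no finite number of convolutions produces it (Theorem 5.1).

Alternating openings and closings of increasing size is classical in mathematical morphology, where (R3) is called absorption (see [10], and [6] for self-dual filters). Compositions of inf- and sup-convolutions also solve Hamilton-Jacobi equations driven by an oscillating signal. It is known from P. Gassiat and B. Gess [4], from their work [5] with P.-L. Lions and P. E. Souganidis, and, in dimension one, from H. Hoel, K. H. Karlsen, N. H. Risebro and E. B. Storrøsten [7], that in the quadratic case only the running extrema and the endpoint of the signal matter. Stability estimates are given in [5] and [7]. Our stability estimate and the reduction of finite compositions in section 5 are Hilbert space versions of these facts. We also borrow Perron's method and the doubling of variables from the theory of viscosity solutions [3]. To our knowledge, the problem (R1)-(R3) has not been considered before.

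Section 2 reformulates the problem for a single function. Section 3 deals with bounded uniformly continuous functions, section 4 with arbitrary functions of quadratic growth, and section 5 with arbitrary compositions.

Throughout, $X\neq\{0\}$ is a real Hilbert space and BUC is the space of bounded uniformly continuous functions on X, with the norm $\|\cdot\|_\infty$. For $f:X\to[-\infty,+\infty]$ and $\lambda>0$ we set

$$f_\lambda(x)=\inf_{y\in X}\Big\{f(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},\qquad f^\lambda=-(-f)_\lambda,\qquad f_0=f^0=f .$$

One has

$$(f_\lambda)_\mu=f_{\lambda+\mu},\qquad (f^\lambda)^\mu=f^{\lambda+\mu},\qquad g\le f_\lambda\iff g^\lambda\le f. \tag{1}$$

If $|f|\le A+\frac c2\|\cdot\|^2$, then $f_\lambda$ and $f^\lambda$ are finite and continuous for $0<\lambda<1/c$. As $\lambda\to0$ they converge pointwise to the lower and upper semicontinuous regularizations $\underline{\rm cl}f$ and $\overline{\rm cl}f$ ([1], Propositions 1.1 and 1.3). If $f\in$ BUC, they belong to BUC and converge uniformly to $f$.

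For $a,b\ge0$, let $V_a$ be the set of all functions of the form $g^a$, and $\Lambda_b=-V_b$ the set of those of the form $g_b$. These sets decrease as the index increases, and $V_a$ is stable under suprema. By (1),

$$O_af:=(f_a)^a\qquad\text{and}\qquad C_bf:=(f^b)_b$$

are respectively the greatest minorant of $f$ in $V_a$ and its least majorant in $\Lambda_b$. For $a>0$, $O_af$ is the supremum of the paraboloids $m-\|\cdot-y\|^2/2a$ lying below $f$, and a finite function $u$ belongs to $V_a$ if and only if $u+\|\cdot\|^2/2a$ is convex and lower semicontinuous.

We denote by $K(a,b)$ the set of finite functions in $V_a\cap\Lambda_b$. It is classical that $K(t,t)=K_t$ (see [8]). The next lemma is the core of the Lasry-Lions method ([8]; [1], Theorem 3.4).

LEMMA 1.1. — *If $g\in V_{a+b}$ and $g_b$ is finite, then $g_b\in K(a,b)$. In particular, if $u\in V_a$ and $C_bu$ is finite, then $C_bu\in K(a,b)$.*

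*Proof.* — We may assume $a,b>0$. The function

$$g(y)+\frac{\|x-y\|^2}{2b}+\frac{\|x\|^2}{2a}=g(y)+\frac{\|y\|^2}{2(a+b)}+\frac{\|(a+b)x-ay\|^2}{2ab(a+b)}$$

is convex in $(x,y)$. Its infimum in $y$ is convex, finite and locally bounded above, hence continuous. For the second assertion take $g=u^b$. ■

## 2. CONSISTENT FAMILIES

Even for the symmetric problem, the proofs require different bounds on the two sides. A *scale* on an interval I is a pair $(a,b)$ of continuous nondecreasing functions from I to $\mathbb R_+$.

DEFINITION 2.1. — A family $(u(t))_{t\in I}$ of finite functions on X is a *lower family* for the scale $(a,b)$ if

$$u(t)\in V_{a(t)}\quad\text{and}\quad u(t)\le C_{b(t)}u(s)\qquad\text{for all } s\le t \text{ in } I.$$

It is an *upper family* if

$$u(t)\in \Lambda_{b(t)}\quad\text{and}\quad u(t)\ge O_{a(t)}u(s)\qquad\text{for all } s\le t \text{ in } I.$$

It is *consistent* if it is both. A *consistent regularization* of $f$ is a consistent family for the scale $(t,t)$ with $u(0)=f$.

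Thus a consistent regularization belongs to $K_t$ at time $t>0$. A paraboloid $m-\|\cdot-y\|^2/2t$ which lies below it at some earlier time stays below it up to time $t$, and symmetrically from above.

*Remark 2.2.* — a) If $u$ is a lower family for $(a,b)$, it remains so after a translation of X or the addition of a constant. It is a lower family for every scale $(a',b')$ with $a'\le a$, $b'\ge b$. Moreover $-u$ is an upper family for $(b,a)$.

b) Let $u$ be a lower family for $(t,t)$ and let $k\in K_{1/\varepsilon}$. Then, as long as $\varepsilon t<1$, $u(t)-k$ is a lower family for the scale $\big(\frac t{1+\varepsilon t},\frac t{1-\varepsilon t}\big)$. Indeed, constants of weak convexity add. Hence $u(t)-k\in V_{t/(1+\varepsilon t)}$, and $w+k\in\Lambda_t$ whenever $w\in\Lambda_{t/(1-\varepsilon t)}$.

c) If $u$ is a consistent regularization, then $t\mapsto u(\max(s,t))$ is a consistent regularization of $u(s)$.

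Uniqueness rests on the following fact: an inf-convolution of index $\delta$ improves weak concavity by enough to advance the time by $\delta$.

PROPOSITION 2.3. — Comparison: *On $[t_0,t_1]$, let $u$ be a lower family for $(a,b)$ and $v$ an upper family for $(a',b')$. Let $\delta>0$ satisfy $a'<a+\delta$ and $b<b'+\delta$. If $u(t_0)\le v(t_0)_\delta$, then $u(t)\le v(t)_\delta$ for all $t$.*

*Consequently, if instead $u(t_0)\le f\le v(t_0)$ with $f\in$ BUC, then*

$$u(t)\le v(t)+\|f-f_\delta\|_\infty . \tag{2}$$

*In this last case $u\le v$ when the two scales coincide.*

*Proof.* — By compactness there is $h>0$ such that $b(t)\le b'(s)+\delta$ whenever $0\le t-s\le h$. It suffices to pass from $s$ to $t$ for such a pair. Assume $u(s)\le v(s)_\delta$. Since $v(s)_\delta\in\Lambda_{b'(s)+\delta}\subset\Lambda_{b(t)}$,

$$u(t)\le C_{b(t)}u(s)\le v(s)_\delta ,$$

that is, $u(t)^\delta\le v(s)$. Since $u(t)^\delta\in V_{a(t)+\delta}\subset V_{a'(t)}$,

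$$u(t)^\delta\le O_{a'(t)}v(s)\le v(t),$$

that is, $u(t)\le v(t)_\delta$. Applying this to $u-\|f-f_\delta\|_\infty$ gives (2). If the scales coincide we may let $\delta\to0$. ■

PROPOSITION 2.4. — Existence: *Let $f$ be any function with $|f|\le q:=A+\frac c2\|\cdot\|^2$, where $c\ge0$. Let $(a,b)$ be a scale on an interval with least element $0$, such that $a(0)=b(0)=0$, $ca\le1$ and $cb\le1$. Then there are a least and a greatest consistent family with $u(0)=f$. Every such family satisfies $|u(t)|\le q$.*

*Proof.* — The functions $\pm q$ belong to every $K(a(t),b(t))$. Hence lower families starting from $f$ lie below $q$, and upper ones lie above $-q$. One lower family starting from $f$ is $t\mapsto O_{a(t)}f\ge-q$. Let $\bar u$ be the supremum of all of them. It is itself a lower family.

Fix $s$, and replace $\bar u(t)$ by $O_{a(t)}\bar u(s)$ for all $t>s$. The new family is nonincreasing from time $s$ on, so it is again a lower family. By maximality, $\bar u(t)\ge O_{a(t)}\bar u(s)$.

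Now fix $t>0$, and replace the single function $\bar u(t)$ by the larger function $C_{b(t)}\bar u(t)\le q$. This function belongs to $V_{a(t)}$ by Lemma 1.1. It lies below $C_{b(t)}\bar u(s)$ for $s<t$, because $C_{b(t)}$ is idempotent. We again have a lower family, so that $\bar u(t)=C_{b(t)}\bar u(t)\in\Lambda_{b(t)}$.

Thus $\bar u$ is the greatest consistent family. The least one is obtained by changing signs. ■

## 3. THE BOUNDED UNIFORMLY CONTINUOUS CASE

THEOREM 3.1. — Approximation: *Let $\sigma=(a,b)$ be a scale on $[0,\ell]$ with $a(0)=b(0)=0$, and let $f\in$ BUC.*

a) *There is exactly one consistent family with $u(0)=f$. The formula $R_\sigma f:=u(\ell)$ defines an order preserving nonexpansive map of BUC into itself.*

b) *Set $L_t=C_{b(t)}O_{a(t)}$ and $U_t=O_{a(t)}C_{b(t)}$. Let $0=t_0<\dots<t_n=\ell$ and $\delta>0$ satisfy $b(t_i)-b(t_{i-1})\le\delta$ for all $i$. Then*

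$$L_{t_n}\cdots L_{t_1}f\ \le\ R_\sigma f\ \le\ U_{t_n}\cdots U_{t_1}f\ \le\ L_{t_n}\cdots L_{t_1}f+\|f-f_\delta\|_\infty .$$

*Proof.* — Existence, uniqueness and order preservation follow from Propositions 2.4 and 2.3. As $R_\sigma$ commutes with the addition of constants, it is nonexpansive. That $R_\sigma f\in$ BUC will follow from b).

Definition 2.1 implies $L_tu(s)\le u(t)\le U_tu(s)$, which gives the first two inequalities of b). For the third, set

$$p(i)=U_{t_i}\cdots U_{t_1}f-\|f-f_\delta\|_\infty,\qquad l(i)=L_{t_i}\cdots L_{t_1}f .$$

We have $p(0)\le l(0)_\delta$. Assume $p(i-1)\le l(i-1)_\delta$. The right-hand side belongs to $\Lambda_{b(t_i)}$, so

$$p(i)\le C_{b(t_i)}p(i-1)\le l(i-1)_\delta .$$

Since $p(i)^\delta\in V_{a(t_i)}$, it follows that $p(i)^\delta\le O_{a(t_i)}l(i-1)\le l(i)$. By induction, $p(n)\le l(n)_\delta\le l(n)$. ■

We write $R_t$ for $R_\sigma$ when $\sigma(r)=(r,r)$ on $[0,t]$. If $f$ is bounded and $\kappa$-Lipschitz, then $n$ equal steps give $R_tf$ with an error at most $\kappa^2t/2n$, whatever the dimension and whichever side is treated first.

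Some consistent families can be computed. For $a,b\ge0$ with $a+b>0$, and $h>0$, put $\rho=\sqrt{2h(a+b)}$ and

$$B(a,b,h)(x)=\begin{cases}h-\dfrac{\|x\|^2}{2a}&\text{if }\|x\|<\dfrac{a\rho}{a+b},\\[2mm] \dfrac{(\rho-\|x\|)^2}{2b}&\text{if }\dfrac{a\rho}{a+b}\le\|x\|<\rho,\\[2mm] 0&\text{if }\|x\|\ge\rho .\end{cases}$$

Let $e$ be equal to $h$ at the origin and to $0$ elsewhere. Let $\Psi$ be equal to $+\infty$ for $\|x\|<\rho$ and to $0$ elsewhere. Then $e^{a+b}=B(a+b,0,h)$ and $\Psi_{a+b}=B(0,a+b,h)$. A further optimization in the radial variable gives

$$B(a,b,h)=(e^{a+b})_b=(\Psi_{a+b})^a . \tag{3}$$

Hence $B=B(a,b,h)$ belongs to $K(a,b)$ and increases with $h$. Moreover $B^b=e^{a+b}$ and $B_a=\Psi_{a+b}$. Therefore, for $a'\ge a$ and $b'\ge b$,

$$C_{b'}B(a,b,h)=B(a,b',h),\qquad O_{a'}B(a,b,h)=B\Big(a',b,h\,\frac{a+b}{a'+b}\Big). \tag{4}$$

LEMMA 3.2. — *Let $(a,b)$ be a scale on $[t_0,t_1]$ with $a+b>0$, and let $h_0>0$. The family*

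$$u(t)=B(a(t),b(t),h(t)),\qquad h(t)=h_0\exp\Big(-\int_{t_0}^t\frac{da}{a+b}\Big),$$

*is consistent.*

*Proof.* — Since $b(s)\le b\le b(t)$ on $[s,t]$,

$$\frac{a(s)+b(s)}{a(t)+b(s)}\le\frac{h(t)}{h(s)}\le\frac{a(s)+b(t)}{a(t)+b(t)} .$$

By (4), this means that $C_{b(t)}O_{a(t)}u(s)\le u(t)\le O_{a(t)}C_{b(t)}u(s)$. ■

THEOREM 3.3. — *The family $(R_t)_{t>0}$ is the only family of maps of BUC into itself which satisfies (R1), (R2), (R3). It is also the only family of nonexpansive maps of BUC into itself which satisfies (R1), (R3).*

*Proof.* — Property (R1) follows from $R_tf\in K(t,t)$ and $O_tf\le R_tf\le C_tf$. Property (R2) and nonexpansiveness are in Theorem 3.1, and (R3) follows from Remark 2.2 c).

Conversely, let P be an order preserving or nonexpansive map of BUC which fixes the elements of $K_t\cap$ BUC. If $k$ is such an element and $k\le f$, then $k\le Pf$. This is clear in the first case. In the second, put $d=\|f-k\|_\infty$ and observe that

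$$\|Pf-(k+d)\|_\infty\le\|f-(k+d)\|_\infty\le d .$$

Let $p=m-\|\cdot-y\|^2/2t$ lie below $f$. The function $k=m-h+B(t,t,h)(\cdot-y)$ equals $p$ on the ball with center $y$ and radius $\sqrt{ht}$, and is at most $m-h/2$ elsewhere. So $k\le f$ for large $h$, and letting $h\to\infty$ we get $p\le Pf$. Together with the symmetric argument, this gives

$$O_tf\le Pf\le C_tf. \tag{5}$$

Let now $(P_t)$ be a family as in the statement. Set $u(0)=f$ and $u(t)=P_tf\in K_t$. Then $u(t)=P_tu(s)$ for $s<t$, so that $u$ is a consistent regularization of $f$ by (5). Hence $P_tf=R_tf$. ■

*Remark 3.4.* — a) By Lemma 3.2,

$$R_tB(s,s,h)=B\big(t,t,h\sqrt{s/t}\,\big)\qquad(t\ge s).$$

Up to normalization, the operator of [2] is $O_tC_t$. By (4), it multiplies the height of $B(s,s,h)$ by $(s+t)/2t$, while its mirror image $C_tO_t$ multiplies it by $2s/(s+t)$. Neither satisfies (R3). These two factors are the arithmetic and harmonic means of $1$ and $s/t$, and consistency selects the geometric mean.

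b) Uniqueness fails at the first order. If $K_t$ is replaced by the set of $1/t$-Lipschitz functions, both the greatest $1/t$-Lipschitz minorant and the least $1/t$-Lipschitz majorant satisfy (R1)-(R3) on BUC.

## 4. THE GENERAL CASE

Let $c>0$, $A>0$, and set

$$q(x)=A+\frac c2\|x\|^2,\qquad N(x)=4A+c\|x\|^2 .$$

By Proposition 2.4, every function with $|f|\le q$ has a consistent regularization on $[0,1/c)$. If $f$ is merely continuous, $f_\delta$ need not converge uniformly to $f$, even on bounded sets, and (2) is of no use. We localize the comparison instead, and follow a point where it fails back to time $0$.

LEMMA 4.1. — *Let $u,v$ be consistent regularizations on $[0,1/c)$ with $|u|,|v|\le q$, and let $w=u-v$. Let $0<s\le t<1/c$, $0<\varepsilon<1/t$ and $\dfrac{\varepsilon t^2}{1-\varepsilon t}<\delta<s$. Then, for every $z\in X$,*

$$w(t)(z)\le\sup_{x\in X}\Big\{w(s)(x)-\frac\varepsilon2\|x-z\|^2+\frac{\delta}{2(s-\delta)}N(x)\Big\}.$$

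*Proof.* — Put $g=v(s)$. The functions $q\pm g$ are nonnegative and have $(c+1/s)$-Lipschitz gradients. Therefore

$$\|cx\pm Dg(x)\|^2\le2(c+1/s)\,(q\pm g)(x).$$

Adding these two inequalities and using $cs\le1$, we obtain $\|Dg\|^2\le N/s$. Hence

$$g(x)-g_\delta(x)\le\sup_{y\in X}\Big\{-\langle Dg(x),y\rangle+\frac{\|y\|^2}{2s}-\frac{\|y\|^2}{2\delta}\Big\}=\frac{s\delta\|Dg(x)\|^2}{2(s-\delta)}\le\frac{\delta N(x)}{2(s-\delta)} .$$

Let $\gamma$ be the supremum in the statement, which we may assume finite, and let $k=\gamma+\frac\varepsilon2\|\cdot-z\|^2$. The last estimate gives $u(s)-k\le v(s)_\delta$. By Remark 2.2 b), $r\mapsto u(r)-k$ is a lower family on $[s,t]$ for a scale whose components differ from $r$ by at most $\varepsilon t^2/(1-\varepsilon t)<\delta$. Proposition 2.3 yields $u(t)-k\le v(t)$. It remains to evaluate at $z$. ■

THEOREM 4.2. — Comparison: *Let $f,g$ be arbitrary functions with $|f|,|g|\le q$ and $\overline{\rm cl}f\le\underline{\rm cl}\,g$. Let $u,v$ be consistent regularizations of $f,g$ on $[0,1/c)$. Then $u\le v$. In particular, a continuous function with $|f|\le q$ has exactly one consistent regularization on $[0,1/c)$.*

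*Proof.* — Let $w=u-v$, so that $|w|\le N$. We shall use the inequality $N(x)\le2N(y)+2c\|x-y\|^2$.

a) *Assume first that $0<ct\le1/144$.* Fix $z\in X$ and $\varepsilon>0$ with $\varepsilon t\le1/16$. Put

$$t_j=4^{-j}t,\qquad\varepsilon_j=2^j\varepsilon,\qquad\delta_j=2\varepsilon_jt_j^2 .$$

Then $\varepsilon_jt_j\le1/16$ and $\delta_j\le t_{j+1}/2$. So Lemma 4.1 applies between $t_{j+1}$ and $t_j$, with a coefficient of N at most $\delta_j/t_{j+1}=8\cdot2^{-j}\varepsilon t$. Since $N\ge4A>0$, we can choose successively $x_0=z,x_1,x_2,\dots$ so that the numbers $w_j=w(t_j)(x_j)$ and $d_j=\|x_{j+1}-x_j\|$ satisfy

$$w_j\le w_{j+1}-2^{j-1}\varepsilon d_j^2+9\cdot2^{-j}\varepsilon t\,N(x_{j+1}). \tag{6}$$

The sequence $(x_j)$ converges. Indeed, (6) gives

$$2^{j-1}\varepsilon d_j^2\le N(x_j)+2N(x_{j+1})\le5N(x_j)+4cd_j^2 .$$

Hence $d_j^2\le20\,\varepsilon^{-1}2^{-j}N(x_j)$ for large $j$. As $\sqrt N$ is $\sqrt c$-Lipschitz, for large $j$

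$$\sqrt{N(x_{j+1})}\le\big(1+\sqrt{20c/\varepsilon}\;2^{-j/2}\big)\sqrt{N(x_j)} .$$

Thus $N(x_j)$ is bounded, $\sum d_j<\infty$, and $x_j$ tends to some $\bar x$.

For $0<\lambda<1/c$ and $j$ large, $u(t_j)\le C_{t_j}f\le f^\lambda$, and similarly $v(t_j)\ge g_\lambda$. Hence $\limsup w_j\le f^\lambda(\bar x)-g_\lambda(\bar x)$. Letting $\lambda\to0$,

$$\limsup w_j\le\overline{\rm cl}f(\bar x)-\underline{\rm cl}\,g(\bar x)\le0 . \tag{7}$$

Put $S_n=\sum_{j<n}2^jd_j^2$. For $j\le n$, the Cauchy-Schwarz inequality gives $\|x_j-z\|^2\le2S_n$, whence $N(x_j)\le2N(z)+4cS_n$. Summing (6) and using $72ct\le1/2$, we get

$$w(t)(z)\le w_n-\frac\varepsilon2S_n+18\varepsilon t\big(2N(z)+4cS_n\big)\le w_n+36\,\varepsilon tN(z).$$

By (7), $w(t)(z)\le36\,\varepsilon tN(z)$. Letting $\varepsilon\to0$, we obtain $w(t)\le0$.

b) *Assume now that $w(s)\le0$, $0<s\le t$ and $ct^2<s$.* Choose $\theta>1$ with $\theta ct^2<s$. For small $\varepsilon$, Lemma 4.1 applies with $\delta=\theta\varepsilon t^2$ and gives

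$$w(t)(z)\le\frac\varepsilon2\,\sup_{x\in X}\Big\{\frac{\theta t^2}{s-\delta}N(x)-\|x-z\|^2\Big\}.$$

The supremum stays bounded as $\varepsilon\to0$, so that $w(t)\le0$.

Let T be the supremum of the $t<1/c$ such that $w\le0$ on $[0,t]$. By a), $T>0$. By b), $T\ge\sqrt{T/c}$. Hence $T=1/c$. ■

Let $Q_c$ be the set of continuous functions $f$ such that $|f|-\frac c2\|\cdot\|^2$ is bounded above. For $f\in Q_c$ and $0<t<1/c$, we denote by $R_tf$ the value at time $t$ of its consistent regularization. By uniqueness, $R_tf$ does not depend on the admissible $c$, and agrees with the previous definition on BUC.

THEOREM 4.3. — Regularization: *The family $(R_t)_{0<t<1/c}$ is the only family of maps of $Q_c$ into itself which satisfies (R1), (R2), (R3).*

*Proof.* — By Proposition 2.4, $R_t$ maps $Q_c$ into itself. Property (R2) is Theorem 4.2, and (R1), (R3) are obtained as in Theorem 3.3.

For uniqueness it suffices, as before, to prove (5) for an order preserving map P of $Q_c$ which fixes $K_t\cap Q_c$. Let $f\in Q_c$, $|f|\le q$, and let $p=m-\|\cdot-y\|^2/2t\le f$. For $M\ge0$ put

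$$k=C_t\max(p,-q-M).$$

Then $k\ge p$ and $-q-M\le k\le q$, and $k\in K_t$ by Lemma 1.1. We show that $k\le f$ for large M.

Since $c<1/t$, the function $p+q$ is bounded above, and is negative outside a ball. So there is $r$, independent of M, such that for $\|x\|\ge r$ the function $-q+\|\cdot-x\|^2/2t$ majorizes $p$. This function belongs to $\Lambda_t$ and also majorizes $-q-M$. Hence $k(x)\le-q(x)\le f(x)$.

For $\|x\|\le r$, the functions $p+\|\cdot-x\|^2/2t$ are affine, with uniformly bounded coefficients. They majorize $p$ and, since $c>0$, they all majorize $-q-M$ when M is large. Hence $k(x)\le p(x)\le f(x)$.

It follows that $p\le k=Pk\le Pf$, and thus $O_tf\le Pf$. The other inequality is symmetric. ■

PROPOSITION 4.4. — *Let $f,g\in Q_c$ and $0<t<1/c$.*

a) *One has $f_t\le R_tf\le f^t$. Thus $R_tf\to f$ pointwise as $t\to0$, and uniformly if $f\in$ BUC.*

b) *One has $R_t(-f)=-R_tf$. Moreover $R_t(f\circ J+l)=(R_tf)\circ J+l$ for every surjective isometry $J$ and every continuous affine function $l$.*

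c) *One has $\sup|R_tf-R_tg|\le\sup|f-g|$. Hence $R_t$ preserves moduli of continuity, and*

$$\sup|f-R_tf|\le2\inf_{k\in K_t}\sup|f-k| .$$

d) *If $f\in\Lambda_t$, then $R_tf=(f_t)^t$. If $f\in V_t$, then $R_tf=(f^t)_t$. In particular $R_t$ preserves convexity.*

*Proof.* — Part a) follows from $O_tf\le R_tf\le C_tf$. The operations in b) preserve consistent regularizations and map $Q_c$ into $Q_{c'}$ for every $c'>c$, so uniqueness applies. The first inequality of c) follows from (R2) and b). The rest of c) is obtained by taking for $g$ a translate of $f$ or an element of $K_t$. Finally, if $f\in\Lambda_t$, then $O_tf\le R_tf\le f$ and $R_tf\in V_t$, whence $R_tf=O_tf$. The other case is symmetric. ■

By d), for bounded $f$ and $0<\mu\le\lambda/2$, the Lasry-Lions regularization $(f_\lambda)^\mu$ is just $R_\mu(f_{\lambda-\mu})$. It preserves the infimum of $f$, so it can be altered by lowering $f$ at a single point. The consistent regularization behaves differently.

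Let us call $E\subset X$ *uniformly porous* if there are $\eta>0$ and positive numbers $r_j\to0$ such that every closed ball of radius $r_j$ contains a point at distance at least $\eta r_j$ from E. Finite sets, spheres and closed hyperplanes are examples.

THEOREM 4.5. — Removable sets: *Let $f$ be a bounded function which coincides with $g\in$ BUC outside a uniformly porous set E. Then $f$ has exactly one consistent regularization on $[0,\infty)$, which equals $R_tg$ for $t>0$.*

*Proof.* — Let $u$ be a consistent regularization of $f$. By Remark 2.2 c), $u(t)=R_tu(s)$ for $0<s\le t$. So it suffices to show that $u(s)\to g$ uniformly as $s\to0$. By symmetry we only prove the upper estimate.

Given $\varepsilon>0$, choose $\tau>0$ and $k\in K_\tau$ with $g\le k\le g+\varepsilon$. By Remark 2.2, $w(t)=u(t)-k$ is a lower family on $[0,\tau/2]$ for the scale $(t/2,2t)$. In particular $\sup w(t)$ is nonincreasing. Let M be its value at $0$, and $m\le M$ its limit as $t\downarrow0$. We must show that $m\le0$. Suppose $m>0$.

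Since $w(0)\le0$ outside E and $w(s)\le w(0)^{2s}$, we have $w(s)\le0$ at all points whose distance from E is at least $2\sqrt{Ms}$. For $j$ large, define $s=s_j$ by $5\sqrt{Ms}=\eta r_j$, and let $z$ be at distance at least $\eta r_j$ from E. The support of $B(2s,s/2,m)$ has radius $\sqrt{5ms}\le3\sqrt{Ms}$, so

$$w(s)\le m-B(2s,s/2,m)(\cdot-z).$$

Lemma 3.2, Remark 2.2 a) and Proposition 2.3 give, for $\theta\ge1$ and $\theta s\le\tau/2$,

$$w(\theta s)\le m-B\big(2\theta s,\theta s/2,m\theta^{-4/5}\big)(\cdot-z).$$

The subtracted function is at least $m\theta^{-4/5}/5$ on the ball with center $z$ and radius $\frac45\sqrt{5ms}\,\theta^{1/10}$. Fix $\theta$, independently of $j$, so large that this radius exceeds $r_j=5\sqrt{Ms}/\eta$. As $z$ varies, these balls cover X. Hence, for all large $j$,

$$\sup w(\theta s_j)\le m-m\theta^{-4/5}/5 .$$

This contradicts the definition of $m$. ■

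*Example 4.6.* — Semicontinuity is not enough for uniqueness, even for a bounded function on $X=\mathbb R$.

Observe first that if a uniformly bounded sequence in BUC($\mathbb R$) increases to $f$, its consistent regularizations increase to a consistent regularization of $f$. Indeed, lower families are stable under suprema, and weak concavity passes to the limit. Moreover $O_t$ commutes with bounded increasing limits of continuous functions, because the infima involved are taken over compact intervals. Decreasing sequences are treated symmetrically.

Let $(x_j)_{j\ge1}$ be dense in $\mathbb R$. Put $g^{[0]}=0$ and

$$g^{[j]}=\max\big(g^{[j-1]},\,1-n_j|\cdot-x_j|\big).$$

As $n_j\to\infty$, this function decreases to a function equal to $g^{[j-1]}$ except possibly at $x_j$. By the observation and Theorem 4.5, we can choose $n_j$ so that

$$R_1g^{[j]}(0)\le R_1g^{[j-1]}(0)+2^{-j-1}.$$

The function $f=\sup_jg^{[j]}$ is lower semicontinuous, takes its values in $[0,1]$, and has a consistent regularization with $u(1)(0)\le1/2$. But $f=1$ on a dense set, so $C_tf=1$ for $t>0$. The family equal to $1$ for all $t>0$ is therefore a second consistent regularization of $f$.

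## 5. EXTENSION TO ARBITRARY COMPOSITIONS

We finally determine all that can be obtained by iterating the two Moreau-Yosida operations on BUC. Put $H_\tau f=f_\tau$ for $\tau\ge0$ and $H_\tau f=f^{-\tau}$ for $\tau\le0$. Let $\mathcal M$ be the set of finite compositions of the maps $H_\tau$. Let $\overline{\mathcal M}$ be the set of maps W for which there is a sequence $W_n\in\mathcal M$ with $\|W_nf-Wf\|_\infty\to0$ for every $f\in$ BUC.

A *path* is a scale $\sigma=(a,b)$ on an interval $[0,\ell]$, $\ell\ge0$, such that $a(t)+b(t)=t$. It is a *staircase* if it consists of finitely many horizontal and vertical segments.

THEOREM 5.1. — a) *The set $\overline{\mathcal M}$ consists of the maps $H_\tau R_\sigma$, where $\sigma$ is a path and $-b(\ell)\le\tau\le a(\ell)$.*

b) *The pair $(\sigma,\tau)$ is determined by the map. The map belongs to $\mathcal M$ if and only if $\sigma$ is a staircase.*

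c) *The odd elements of $\overline{\mathcal M}$ are the identity and the maps $R_t$, $t>0$. No $R_t$ belongs to $\mathcal M$.*

*Proof.* — *Finite compositions* (compare [4], [5], [7]). Let $u\in K(a,b)$ be bounded and $-b\le\tau\le a$. By (1) and Lemma 1.1, $H_\tau u\in K(a-\tau,b+\tau)$. We claim that

$$H_\theta H_\tau u=H_{\theta+\tau}u\qquad\text{for all }\theta\in\mathbb R. \tag{8}$$

By symmetry assume $\tau\ge0$. The case $\theta\ge0$ is (1). If $-\tau\le\theta<0$, then $u_{\tau+\theta}\in V_{a-\tau-\theta}\subset V_{-\theta}$, so that

$$H_\theta H_\tau u=O_{-\theta}u_{\tau+\theta}=u_{\tau+\theta}.$$

If $\theta<-\tau$, write $H_\theta=H_{\theta+\tau}H_{-\tau}$ and use the preceding case. This proves (8).

Extending a path $\sigma$ by a horizontal segment up to the abscissa $a'$ replaces $R_\sigma$ by $O_{a'}R_\sigma$. Indeed, along this segment $O_{a(t)}u(\ell)\le u(t)\le u(\ell)$ and $u(t)\in V_{a(t)}$. Similarly, a vertical segment up to $b'$ replaces $R_\sigma$ by $C_{b'}R_\sigma$. Hence staircases give elements of $\mathcal M$.

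Conversely, $H_\theta H_\tau R_\sigma=H_{\theta+\tau}R_\sigma$ by (8). If $a'=\theta+\tau$ exceeds $a(\ell)$, this map equals $H_{a'}O_{a'}R_\sigma$, which corresponds to a horizontal extension of $\sigma$. If $\theta+\tau<-b(\ell)$, we extend $\sigma$ vertically. By induction, every element of $\mathcal M$ has the form stated in a), with a staircase.

*Limits.* Each $H_\tau R_\sigma$ belongs to $\overline{\mathcal M}$ by Theorem 3.1 b). Conversely, let W be the limit of $W_n=H_{\tau_n}R_{\sigma_n}\in\mathcal M$, where $\sigma_n$ is defined on $[0,\ell_n]$.

The sequence $(\ell_n)$ is bounded. To see this, take $y\ne0$ and $f(x)=\min(1,\max(0,\langle x,y\rangle))$. For each $n$ there is $\lambda$ with $f_\lambda\le W_nf\le f^\lambda$. So $W_nf$, and hence $Wf$, has infimum $0$ and supremum $1$. Moreover $W_nf$ belongs to a set $K(\alpha_n,\beta_n)$ with $\alpha_n+\beta_n=\ell_n$. If $(\ell_n)$ were unbounded, $Wf$ would be convex or concave. Being bounded, it would be constant, a contradiction.

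Extend the paths and their consistent families to a common interval, keeping them constant after their endpoints. The components of the paths are $1$-Lipschitz. Along a subsequence, $\sigma_n$ converges uniformly to an extended path $\sigma$, and $\tau_n$ converges to some $\tau\in[-b(\ell),a(\ell)]$. By (2), $R_{\sigma_n}f\to R_\sigma f$ uniformly for each $f\in$ BUC. The maps $H_\tau$ are nonexpansive, and $\tau\mapsto H_\tau g$ is continuous for $g\in$ BUC. Hence $W=H_\tau R_\sigma$, which proves a).

*Uniqueness.* Let $W=H_\tau R_\sigma$ and $\alpha>0$. Consider the family $u$ of Lemma 3.2 for the scale $(\max(a,\alpha),b)$, with $h_0=1$. It starts from $B(\alpha,0,1)$. It is also consistent for $\sigma$, since $u(s)\in V_\alpha$ implies $O_{a(t)}u(s)=O_{\max(a(t),\alpha)}u(s)$. Using (3), we obtain

$$W\,B(\alpha,0,1)=B\big(\max(a(\ell),\alpha)-\tau,\ b(\ell)+\tau,\ \exp(-\Phi(\alpha))\big). \tag{9}$$

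Here $\Phi(\alpha)=0$ for $\alpha\ge a(\ell)$. For $\alpha<a(\ell)$, since $a(t)+b(t)=t$,

$$\Phi(\alpha)=\int_\alpha^{a(\ell)}\frac{dr}{T(r)},\qquad T(r)=\min\{t;\ a(t)=r\}.$$

A function $B(\cdot,\cdot,\cdot)$ determines its three parameters. So W determines $\Phi$, hence $a(\ell)$ and the left continuous increasing function T. By (9), it then determines $\tau$, $b(\ell)$ and $\ell$. Finally,

$$a(t)=\sup\{r\in[0,a(\ell)];\ T(r)\le t\},\qquad b(t)=t-a(t).$$

Together with the first step, this proves b).

*Odd elements.* The map $f\mapsto-W(-f)$ corresponds to the path $(b,a)$ and to the number $-\tau$. By b), W is odd if and only if $\tau=0$ and $a(t)=b(t)=t/2$. Then W is the identity if $\ell=0$. Otherwise $W=R_{\ell/2}$, and the path is not a staircase. ■

*Remark 5.2.* — For $X=\mathbb R$, the elements of $\mathcal M$ act on derivatives as the solution operators of the Burgers equation driven by piecewise linear signals. By [7], Theorem 2.8, two signals give the same solutions if they have the same endpoint and, up to reparametrization, the same running extrema. Remark 2.9 of [7] suggests that this condition is also necessary. Formula (9) confirms this for the quadratic flux and piecewise linear signals, when all initial data in $L^1\cap L^\infty$ are allowed.
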